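# SHARP CONVERGENCE RATES FOR METROPOLIS-TYPE RELAXATION AND ANNEALING WITH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Metropolis chains on a finite set with energy $U+\theta_nV$ and inverse temperature $\beta_n$, where both sequences are nondecreasing, $\theta_n\to\infty$, and the constraint function $V$ has critical height $h_V>0$. For $\beta_n\theta_n=\zeta\ln(n+c_1)+c_2$ with $\zeta<1/h_V$, Robini, Bresler and Magnin (2002) bounded the $L^2$ distance between the law of the chain and its current equilibrium by $n^{\zeta h_V-1+o(1)}$. We replace $h_V$ by explicit constants, $\chi_{\rm r}<h_V$ for relaxation and $\chi_{\rm a}\le h_V$ for annealing. The new exponents are exact for almost every $U$, provided that the schedule has regular increments and that either the feasible set is disconnected or the communication kernel has a loop at every state. With no assumption on the increments, we give a necessary and sufficient condition for convergence from every starting time. Finally, we show that the best order of convergence in variation for constrained relaxation, over all nondecreasing penalty sequences and with arbitrary starting time, is $n^{-\delta/h_V}$, where $\delta$ is the least constraint violation. The earlier rate was $n^{-\delta/(h_V+\delta)}$.

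*AMS subject classification:* primary 60J10, 65C05; secondary 15A42. *Keywords:* nonhomogeneous Markov chains, penalty methods, Poisson equation, constrained simulation, simulated annealing.

## 1 Introduction

Let $\Omega$ be a finite set with a positive probability measure $\mu$, and let $U,V:\Omega\to\mathbb R$. The feasible set $\widetilde\Omega$ consists of the states where $V$ is minimal. After adding constants, we may suppose that $\min_\Omega V=0$ and $\min_{\widetilde\Omega}U=0$. We are concerned with two problems.

**Problem 1 (constrained sampling):** Given $\beta_0>0$, simulate the distribution on $\widetilde\Omega$ proportional to $\mu e^{-\beta_0U}$.

**Problem 2 (constrained optimization):** Find a state in $\widetilde\Omega_{\min}:=\{x\in\widetilde\Omega:U(x)=0\}$.

Both can be treated by penalizing the constraint. Given a Markov kernel $q$ on $\Omega$, put $W_\theta=U+\theta V$ and define a transition matrix by
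$$P_{\beta,\theta}(x,y)=q(x,y)\exp\big(-\beta(W_\theta(y)-W_\theta(x))^+\big),\qquad y\ne x .$$
For a function $J$ on $\Omega$, let $J(x,y)$ be the least value of $\max J$ along a $q$-path from $x$ to $y$, endpoints included. For sets, $J(Y,Y')$ is the minimum of $J(x,y)$ over $Y\times Y'$. The critical height of $J$ is
$$h_J:=\max_{x,y}\{J(x,y)-J(x)-J(y)\}+\min J .$$
Throughout the paper we assume the following:

**(A.1)** $q$ is irreducible and $\mu$-reversible, and $h_V>0$;

**(A.2)** $(\beta_n)_{n\ge1}$ and $(\theta_n)_{n\ge1}$ are positive and nondecreasing, and $\theta_n\to\infty$.

The matrix $P_n:=P_{\beta_n,\theta_n}$ is reversible with respect to $\pi_n=Z_n^{-1}\mu\exp(-\beta_nW_{\theta_n})$. Let $(X_n)$ be the chain with transitions $(P_n)$, and let $\nu_n$ be the law of $X_n$. We speak of *relaxation* if $\beta_n\equiv\beta_0$ and of *annealing* if $\beta_n\to\infty$. The measures $\pi_n$ tend to a limit $\Pi$, whose support $G$ is $\widetilde\Omega$ if $(\beta_n)$ is bounded and $\widetilde\Omega_{\min}$ otherwise.

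Write $s_n=\beta_n\theta_n$, $\Delta s_n=s_n-s_{n-1}$ (likewise for other sequences), and $P_{k,n}=P_{k+1}\cdots P_n$. We measure convergence by
$$\xi_n:=\Big(\sum_x\frac{(\nu_n(x)-\pi_n(x))^2}{\pi_n(x)}\Big)^{1/2},\qquad e_{k,n}:=\max_x\|P_{k,n}(x,\cdot)-\Pi\|_{\rm Var}.$$

The unconstrained case has a large literature. Hajek (1988) characterized the cooling schedules that concentrate the chain on the ground states, and Tsitsiklis (1989) treated general chains with rare transitions. Holley and Stroock (1988) and Chiang and Chow (1988) identified the role of the critical height, and the latter obtained equivalents of the state probabilities. Optimal schedules for minimization were studied by Catoni (1991, 1992) and Trouvé (1996). The time-dependent energies of Frigerio and Grillo (1993) and Del Moral and Miclo (1999) remain bounded, which excludes $\theta_n\to\infty$.

Diverging penalties were analyzed by Geman and Geman (1987) for the Gibbs sampler and by Yao (2000) for Metropolis chains. The best result we know of is Theorem 4.1 of Robini, Bresler and Magnin (2002). It states that if $\Delta s_n\le\zeta/(n+c_1)$ with $\zeta<1/h_V$, and if $\theta_n/\ln(n+c_1)$ eventually decreases, then
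$$\xi_n\le C\,(n+c_1)^{\zeta(h_V+2\,\mathrm{osc}(U)/\theta_n)-1}\tag{1.1}$$
for large $n$, where $\mathrm{osc}(U)=\max U-\min U$ and $C$ is any number above an explicit constant. For relaxation, these authors deduce a rate in variation which is at best $n^{-\delta/(h_V+\delta)}$, where $\delta:=\min\{V(x):x\notin\widetilde\Omega\}$.

The bound (1.1) treats all displaced mass as if it had to cross the highest barrier. The true exponents involve two other constants,
$$h_0:=\max_{x\ne y\in\widetilde\Omega}V(x,y),\qquad h_1:=\max_{x\notin\widetilde\Omega}\Big\{V(x,\widetilde\Omega)-\tfrac32V(x)\Big\},$$
with $h_0=-\infty$ if $|\widetilde\Omega|=1$. Set
$$\chi_{\rm r}:=(h_0-\delta)\vee h_1,\qquad\chi_{\rm a}:=h_0\vee h_1 .\tag{1.2}$$
Since $h_0\le h_V$ and $h_1\le h_V-\delta/2$, we always have $\chi_{\rm r}\le h_V-\delta/2$, and $\chi_{\rm a}<h_V$ unless $h_0=h_V$. Our results are as follows.

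1. If $\Delta s_n\le\zeta/(n+c_1)$ with $\zeta<1/h_V$, then $\xi_n\le n^{-1}e^{(\chi_{\rm a}+o(1))s_n}$, and $\xi_n=O(n^{-1}e^{\chi_{\rm r}s_n})$ for relaxation. Moreover, (1.1) holds for every $C>0$. The condition on $\theta_n/\ln(n+c_1)$ is not needed (Theorem 4.1).

2. Suppose that the increments of the schedule are regular, and that $h_0>0$ or $q(x,x)>0$ for all $x$. Then these exponents are exact for almost every $U$, and we obtain an asymptotic equivalent of $\xi_n$ (Theorem 4.2).

3. Under (A.1) and (A.2) alone, $e_{k,n}\to0$ for every $k$ if and only if $\sum_n\exp(-\beta_nh_{W_{\theta_n}})=\infty$ (Theorem 4.3).

4. For relaxation, a suitable penalty sequence gives $e_{k,n}=O(n^{-\delta/h_V})$ for every $k$. No sequence satisfying (A.2) gives $o(n^{-\delta/h_V})$ for every $k$ (Corollary 4.1).

When $\beta_n$ is constant, the chain has a single diverging parameter, and item 3 is a criterion of the classical kind found in the works above. Its interest lies in the case where $\beta_n$ and $\theta_n$ diverge at unrelated speeds. Item 4 concerns infinite schedules, not schedules tuned to a given horizon.

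Some of our tools have a history. The first-order correction to equilibrium is familiar from adiabatic expansions; see Kaneko and Nishimori (2015) and Takahashi (2023), and Costa *et al.* (2026) for tracking bounds based on the spectral gap. He *et al.* (2026) bound the error of annealing by the electrical energy needed to transport the displaced mass, which is close in spirit to Section 3.3. Quadratic Lyapunov functions for slowly varying systems go back to Desoer (1970), and the use of rational functions of bounded variation in annealing to Anily and Federgruen (1987). To our knowledge, the exponents (1.2) and their sharpness are new.

Section 2 contains two general estimates for nonhomogeneous chains. Section 3 bounds the spectrum and the Green operator of a Metropolis matrix in terms of the landscape. The main results are proved in Section 4.

## 2 General results

Let $|\Omega|=d+1$. Measures are row vectors, $\mathcal M_0$ is the space of measures of total mass zero, and $u(f)=\sum_xu(x)f(x)$. We write $f\pi$ for the measure with density $f$, $\|f\|_\pi$ for the norm of $L^2(\pi)$, and $\|f\pi\|_{1/\pi}=\|f\|_\pi$.

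For an irreducible $\pi$-reversible matrix $P$, put $L=I-P$, $Q(x,y)=\pi(x)P(x,y)$ and
$$\mathcal E(f,g)=\langle Lf,g\rangle_\pi=\tfrac12\sum_{x,y}Q(x,y)(f(x)-f(y))(g(x)-g(y)).$$
Then $(f\pi)P=(Pf)\pi$, and $L$ is invertible on $\mathcal M_0$. Its positive eigenvalues are denoted by $\lambda_1\le\dots\le\lambda_d$, and $r_i=1-\lambda_i$. If $r_d\ge-1+b$ with $0<b\le1$, then
$$b\lambda_i/2\le1-|r_i|\le\lambda_i .\tag{2.1}$$
We call two such matrices *$\sigma$-close* if $e^{-\sigma}\pi\le\pi'\le e^\sigma\pi$ and, off the diagonal, $e^{-\sigma}Q\le Q'\le e^\sigma Q$.

Consider a sequence of such matrices $P_n$, and write $\|\cdot\|_n=\|\cdot\|_{1/\pi_n}$. The usual argument bounds the response to a perturbation $v$ by $\|v\|/\lambda_1$. Our first result replaces this quantity by $\|vL^{-1}\|$, which can be much smaller.

**Theorem 2.1** *Let $0<b\le1$. There are constants $\eta,C>0$, depending only on $b$ and $d$, with the following property. Let $B_n>0$, and assume that for all large $n$:*

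(i) *the eigenvalues $r_{n,i}$ lie in $[-1+b,1-\varepsilon_n]$, where $0<\varepsilon_n\le b$ and $(\varepsilon_n)$ is nonincreasing;*

(ii) *$P_{n-1}$ and $P_n$ are $\sigma_n$-close, with $\sigma_n+|\ln(B_n/B_{n-1})|\le\eta\varepsilon_n$;*

(iii) *$u_n=(u_{n-1}+v_n)P_n$, with $u_{n-1},v_n\in\mathcal M_0$.*

*Then*
$$\limsup_n\frac{\|u_n\|_n}{B_n}\le C\limsup_n\frac{\|v_nL_n^{-1}\|_n}{B_n}.$$

The proof rests on a perturbation bound that is uniform in time.

**Lemma 2.1** *Let $P,P'$ be $\sigma$-close with $\sigma\le1$, and suppose that their eigenvalues other than $1$ lie in $[-1+b,1-\varepsilon]$, where $0<\varepsilon\le b\le1$. Then, for $u\in\mathcal M_0$ and $t\ge1$,*
$$\|u(P'^t-P^t)\|_{1/\pi'}\le C(b,d)\,\sigma e^{-t\varepsilon/2}\|u\|_{1/\pi}.$$

**Proof.** Let $(\phi_i)$ and $(\phi'_j)$ be orthonormal eigenbases, and write $u=\sum_{i\ge1}a_i\phi_i\pi$. The measure $u(P'^t-P^t)$ has mass zero, and for $j\ge1$ its integral against $\phi_j'$ is
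$$\sum_{i\ge1}a_i\,(r_j'^t-r_i^t)\,\langle\phi_i,\phi_j'\rangle_\pi .$$
It suffices to bound the coefficient of each $a_i$ by $C\sigma e^{-t\varepsilon/2}$. Fix $i,j$, drop the indices, and put $\Lambda=\lambda\vee\lambda'$. We have
$$(\lambda-\lambda')\langle\phi,\phi'\rangle_\pi=(\mathcal E-\mathcal E')(\phi,\phi')+\lambda'\big(\langle\phi,\phi'\rangle_{\pi'}-\langle\phi,\phi'\rangle_\pi\big).$$
Now $|\pi-\pi'|\le2\sigma\sqrt{\pi\pi'}$, and the same holds for $Q,Q'$ off the diagonal. By the Cauchy–Schwarz inequality, the right-hand side is at most $2\sigma(\sqrt{\lambda\lambda'}+\lambda')\le4\sigma\Lambda$ in absolute value. It remains to prove that
$$\Lambda|r'^t-r^t|\le Ce^{-t\varepsilon/2}|\lambda-\lambda'| .$$
This is clear if $|\lambda-\lambda'|\ge\Lambda/2$. Otherwise $\lambda,\lambda'\ge\Lambda/2$, so $\rho=|r|\vee|r'|$ satisfies $1-\rho\ge\varepsilon\vee(b\Lambda/4)$ by (2.1). With $y=t(1-\rho)$, we get $\Lambda t\rho^{t-1}\le(4e/b)ye^{-y}\le(4e/b)e^{-t\varepsilon/2}$. The mean value theorem completes the proof. □

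**Proof of Theorem 2.1.** Take $\eta\le b/28$, and let $N$ be so large that the hypotheses hold from time $N$ on. Summing the increments of $k\mapsto u_kP_k^{n-k}$ gives, with $t=n-k+1$,
$$u_n=u_NP_N^{n-N}+\sum_{k=N+1}^nv_kP_k^t+\sum_{k=N+1}^nu_{k-1}(P_k^t-P_{k-1}^t).\tag{2.2}$$
By (ii) and the monotonicity of $(\varepsilon_n)$,
$$\|\cdot\|_n/B_n\le e^{\eta(n-k)\varepsilon_k}\,\|\cdot\|_k/B_k,\qquad N\le k\le n.$$
Put $\vartheta_n=\|u_n\|_n/B_n$ and $M_N=\sup_{k>N}\|v_kL_k^{-1}\|_k/B_k$. We may assume that $M_N<\infty$. We estimate the three terms of (2.2) in the norm $\|\cdot\|_n/B_n$.

The first is at most $\vartheta_Ne^{-(n-N)\varepsilon_N/2}$.

By the spectral theorem and (2.1), the second is at most
$$M_N\sum_{i=1}^d\sum_{k=N+1}^n\lambda_{k,i}\,e^{-(b/2-\eta)t\lambda_{k,i}}.$$
Fix $i,k$ and set $y=t\lambda_{k,i}\ge t\varepsilon_k$. The min–max principle and (ii) give $|\ln(\lambda_{n,i}/\lambda_{k,i})|\le2\eta y$, whence
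$$\frac{\lambda_{n,i}}{(1+t\lambda_{n,i})^2}\ge\frac{\lambda_{k,i}\,e^{-6\eta y}}{(1+y)^2}.$$
As $7\eta\le b/4$, each summand is at most $C\lambda_{n,i}(1+t\lambda_{n,i})^{-2}$, and these quantities sum over $t\ge1$ to at most $C$. The second term is therefore at most $C_1M_N$.

By Lemma 2.1 and $t\varepsilon_k\ge\varepsilon_k+\dots+\varepsilon_n$, the third term is at most
$$C\eta\sum_{k=N+1}^n\varepsilon_ke^{-(\varepsilon_k+\dots+\varepsilon_n)/4}\,\vartheta_{k-1}\le4C\eta\max_{N\le k<n}\vartheta_k .$$

Choose $\eta$ so that $4C\eta\le1/2$. Then
$$\vartheta_n\le\vartheta_Ne^{-(n-N)\varepsilon_N/2}+C_1M_N+\tfrac12\max_{N\le k<n}\vartheta_k .$$
By induction, $(\vartheta_n)$ is bounded. Letting $n\to\infty$ and then $N\to\infty$ proves the theorem with $C=2C_1$. □

Our second result makes no assumption on the size of the increments. Let $\mathcal X$ be a real normed space of dimension at most $d$. Let $A_n$ be linear contractions of $\mathcal X$, acting on the right, with real eigenvalues and spectral radii $\rho_n<1$. Let $\gamma_n\in(0,1]$, and put
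$$A_{k,n}=A_{k+1}\cdots A_n,\qquad\Gamma_{k,n}=\gamma_{k+1}+\dots+\gamma_n .$$
On quadratic forms $F$, normed by $\sup_{\|u\|=1}|F(u)|$, define
$$(T_nF)(u)=F(uA_n),\qquad R_n=\gamma_n(I-T_n)^{-1}=\gamma_n\sum_{t\ge0}T_n^t .$$

**Theorem 2.2** *Assume that $1-\rho_n\le K\gamma_n$ for some $K$, and that $\sum_n\|R_n-R_{n-1}\|<\infty$. Then there are $c,C>0$ and $k_0$ such that*
$$\|A_{k,n}\|\le Ce^{-c\Gamma_{k,n}},\qquad n\ge k\ge k_0,$$
*where $c$ depends only on an upper bound for $\sup_n\|R_n\|$. If $\gamma_n\to0$, then also $\|A_{k,n}\|\ge C^{-1}e^{-C\Gamma_{k,n}}$ for $n\ge k\ge k_0$.*

**Proof.** Fix a Euclidean norm $|\cdot|\ge\|\cdot\|$, and let $F^0(u)=|u|^2$. Let $a>0$ be such that $I-a\lim_nR_n$ is invertible and $a\gamma_n\le1/2$ for large $n$. For large $n$, the forms $F_n=(I-aR_n)^{-1}R_nF^0$ are well defined, bounded and of bounded variation, and they satisfy
$$F_n(uA_n)=(1-a\gamma_n)F_n(u)-\gamma_n|u|^2.\tag{2.3}$$
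Take $k$ so large that $\sum_{j>k}\|F_j-F_{j-1}\|\le1/(2a)$. For $\|u\|=1$, put
$$u_j=uA_{k,j},\qquad\Lambda_j=\prod_{l=k+1}^j(1-a\gamma_l)^{-1},\qquad\Sigma=\sum_{j=k+1}^n\gamma_j\Lambda_j|u_{j-1}|^2 .$$
Since $\Lambda_l-\Lambda_{l-1}=a\gamma_l\Lambda_l$ and $\|u_l\|$ is nonincreasing,
$$\Lambda_j\|u_j\|^2\le1+a\Sigma,\qquad k\le j\le n.\tag{2.4}$$
Multiply (2.3) at time $j$ by $\Lambda_j$ and sum over $j$. Using (2.4), we obtain
$$\Lambda_nF_n(u_n)=F_k(u)-\Sigma+\sum_{j=k+1}^n\Lambda_{j-1}(F_j-F_{j-1})(u_{j-1})\le F_k(u)-\frac\Sigma2+\frac1{2a}.\tag{2.5}$$

First choose $a\le1/2$ with $a\sup_n\|R_n\|\le1/2$. The Neumann series shows that $F_n\ge0$, so (2.5) bounds $\Sigma$. Then (2.4) gives $\|u_n\|^2\le C/\Lambda_n\le Ce^{-a\Gamma_{k,n}}$.

If $\gamma_n\to0$, we may instead choose $a>2K$. Let $u$ be a unit eigenvector of $A_k$ for an eigenvalue of modulus $\rho_k$. By (2.3),
$$F_k(u)=-\frac{\gamma_k|u|^2}{a\gamma_k-(1-\rho_k^2)}\le-\frac1a .$$
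Hence (2.5) gives $\Lambda_n|F_n(u_n)|\ge1/(2a)$. As $(F_n)$ is bounded and $\Lambda_n\le e^{2a\Gamma_{k,n}}$, the lower bound follows. □

The next lemma will be used to check the hypothesis on $(R_n)$.

**Lemma 2.2** *We have $\|R_n\|\le C(d)\,\gamma_n/(1-\rho_n)$.*

**Proof.** Drop the index $n$, let $d'=\dim\mathcal X$, and put $t=\lceil\ln(4d)/(1-\rho)\rceil$. The Cayley–Hamilton theorem for the contraction $A^t$ gives $\|A^{td'}\|\le(1+\rho^t)^{d'}-1\le1/2$. Therefore $\sum_j\|A^j\|^2\le2td$. □

## 3 Geometric bounds for the spectrum and the Green operator

### 3.1 Notation and preliminaries

Choose $\theta_\star\ge1$ such that each of the affine functions
$$\theta\mapsto W_\theta(x)-W_\theta(y)-W_\theta(x')+W_\theta(y')$$
either vanishes identically or has no zero in $[\theta_\star,\infty)$. In this section $(\beta,\theta)$ ranges over $\mathcal R=[\beta_1,\infty)\times[\theta_\star,\infty)$, and we omit these parameters from the notation. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $q,U,V$ and $\beta_1$.

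On $\mathcal R$, the energy $W$ orders the states as the pairs $(V,U)$ do lexicographically, and its nonzero differences are bounded away from zero. Enumerate the states as $x_0,\dots,x_d$ by nondecreasing energy. Then $W(x_0)=0$, and both $\widetilde\Omega$ and $\widetilde\Omega_{\min}$ are initial segments.

For $i\ge1$, choose $p(i)<i$ and a state $z_i$ such that
$$W(z_i)=W(x_i,x_{p(i)})=\min_{j<i}W(x_i,x_j).$$
These choices can be made independently of $\theta$. Dividing by $\theta$ and letting $\theta\to\infty$ shows that the same identities hold for $V$. The edges $\{x_i,x_{p(i)}\}$, labeled by $i$, form a tree rooted at $x_0$. We set
$$m_i=e^{-\beta W(x_i)},\qquad\omega_i=e^{-\beta W(z_i)},\qquad\nabla_if=f(x_i)-f(x_{p(i)}).$$
Thus $\pi(x_i)\asymp m_i$, and $Q(x,y)\asymp e^{-\beta(W(x)\vee W(y))}$ for distinct neighbors $x,y$. Unless stated otherwise, maxima and sums over $i$ run over $1\le i\le d$.

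**Lemma 3.1** *Let $J=W$ or $J=V$. For $x\ne y$, $J(x,y)$ is the maximum of $J(z_i)$ over the edges of the tree path from $x$ to $y$.*

**Proof.** Concatenating paths shows that $J(x,y)$ is at most this maximum. Conversely, let $\mathcal C=\{w:J(x,w)\le J(x,y)\}$. If $x_i\in\mathcal C$ is not the state of least index in $\mathcal C$, then $J(z_i)\le J(x,y)$ and $x_{p(i)}\in\mathcal C$. So $x$ and $y$ are both joined to that state by edges with $J(z_i)\le J(x,y)$. □

Both $W$ and $V$ are nonincreasing towards the root, and $J(x,y)\le J(x,x_0)\vee J(y,x_0)$. Lemma 3.1 therefore gives
$$h_J=\max_i\{J(z_i)-J(x_i)\},\qquad h_0=\max_{x_i\in\widetilde\Omega}V(z_i),\qquad h_1=\max_{x_i\notin\widetilde\Omega}\{V(z_i)-\tfrac32V(x_i)\}.\tag{3.1}$$
Consequently there are constants $\kappa\le\mathrm{osc}(U)$ and $\kappa_{\rm a}$ such that, for large $\theta$,
$$h_{W_\theta}=h_V\theta+\kappa,\qquad\max_i\{W_\theta(z_i)-\tfrac32W_\theta(x_i)\}=\chi_{\rm a}\theta+\kappa_{\rm a}.\tag{3.2}$$

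### 3.2 Bounds on the eigenvalues

The orders of magnitude below are classical; see Wentzell (1972), Holley and Stroock (1988) and Bovier *et al.* (2002). The last assertion uses the odd-cycle argument of Diaconis and Stroock (1991) and Ingrassia (1994). We include a proof because we need uniformity on $\mathcal R$.

**Theorem 3.1** *For every function $f$,*
$$\mathcal E(f,f)\asymp\sum_i\omega_i(\nabla_if)^2,\qquad\mathrm{Var}_\pi f\asymp\|f-f(x_0)\|_\pi^2\asymp\sum_im_i(\nabla_if)^2.\tag{3.3}$$
*The eigenvalues $\lambda_1,\dots,\lambda_d$ are comparable to the numbers $\omega_i/m_i$ arranged in increasing order. The eigenvalues of the submatrix of $L$ on $\{x_{l+1},\dots,x_d\}$ are comparable in the same way to the numbers $\omega_i/m_i$ with $i>l$. All eigenvalues of $P$ and of its principal submatrices are at least $-1+b$, with $b\in(0,1]$ uniform on $\mathcal R$.*

**Proof.** A simple $q$-path joins $x_i$ to $x_{p(i)}$ through edges with $Q\ge c\omega_i$. Hence $\omega_i(\nabla_if)^2\le C\mathcal E(f,f)$. Conversely, if $x,y$ are distinct neighbors, Lemma 3.1 shows that $Q(x,y)\le C\omega_i$ for every edge $i$ of the tree path between them. This proves the first comparison.

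Since $\pi(x_0)\asymp1$, both $\mathrm{Var}_\pi f$ and $\|f-f(x_0)\|_\pi^2$ are comparable to $\sum_im_i(f(x_i)-f(x_0))^2$. This sum is comparable to $\sum_im_i(\nabla_if)^2$ because $m_{p(i)}\ge m_i$. The comparisons of eigenvalues follow from the min–max principle. For the submatrix, note that $f$ vanishes on $\{x_0,\dots,x_l\}$ exactly when $f(x_0)=0$ and $\nabla_if=0$ for $i\le l$.

From any $x$, a simple path of nonincreasing energy leads to a state $y$ that has a strictly higher neighbor. Indeed, the lowest states reachable by such paths cannot be closed under taking neighbors, since $W$ is nonconstant. We have $P(y,y)\ge c$, so the edges of the path and the loop at $y$ all satisfy $Q\ge c\pi(x)$. Writing $f(x)$ as an alternating sum along the path, we get
$$\pi(x)f(x)^2\le C\sum_{w,w'}Q(w,w')(f(w)+f(w'))^2=2C\langle f,(I+P)f\rangle_\pi .$$
Summing over $x$ proves the last assertion. □

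### 3.3 Bounds on the Green operator

For disjoint nonempty sets $Y,Y'$, let $g_{Y,Y'}$ be the function that equals $1$ on $Y$, equals $0$ on $Y'$, and satisfies $Lg=0$ elsewhere. It takes values in $[0,1]$, and it minimizes $\mathcal E(g,g)$ subject to these boundary values.

**Theorem 3.2** *For every $v\in\mathcal M_0$,*
$$\|vL^{-1}\|_{1/\pi}\le C\max_i\Big\{\frac{m_i^{1/2}}{\omega_i}\max_{j\ge i}|v(x_j)|\Big\},\tag{3.4}$$
*and, for all disjoint nonempty $Y,Y'$,*
$$\|vL^{-1}\|_{1/\pi}\ge c\,|v(g_{Y,Y'})|\exp\Big(\beta W(Y,Y')-\frac\beta2\max_{Y\cup Y'}W\Big).\tag{3.5}$$

**Proof.** Write $vL^{-1}=f\pi$. Then $\pi(f)=0$ and $\mathcal E(f,g)=v(g)$ for all $g$.

Let $\Phi_i$ be a function such that $\mathcal E(\Phi_i,g)=\nabla_ig$ for all $g$. By (3.3), $\nabla_i\Phi_i=\mathcal E(\Phi_i,\Phi_i)\ge c\omega_i(\nabla_i\Phi_i)^2$, so $0\le\nabla_i\Phi_i\le C/\omega_i$. As $\Phi_i$ is harmonic outside $\{x_i,x_{p(i)}\}$, the maximum principle gives $|\nabla_j\Phi_i|\le\nabla_i\Phi_i$. Since $\nabla_j\Phi_i=\mathcal E(\Phi_i,\Phi_j)$ is symmetric in $i$ and $j$,
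$$|\nabla_j\Phi_i|\le C/(\omega_i\vee\omega_j).$$
Let $\Omega_j$ consist of $x_j$ and its descendants, all of which have index at least $j$. Then
$$\nabla_if=v(\Phi_i)=\sum_jv(\Omega_j)\,\nabla_j\Phi_i .$$
With $\bar v_j=\max_{l\ge j}|v(x_l)|$, (3.3) now yields
$$\|f\|_\pi\le C\max_{i,j}\frac{m_i^{1/2}\,\bar v_j}{\omega_i\vee\omega_j}.$$
Both $(m_i)$ and $(\bar v_j)$ are nonincreasing. Hence the term $(i,j)$ is at most the term $(i\wedge j,i\wedge j)$, which proves (3.4).

Next let $g=g_{Y,Y'}$. The measure $(Lg)\pi$ is nonnegative on $Y$, nonpositive on $Y'$ and zero elsewhere. Its masses on $Y$ and $Y'$ are $\pm\mathcal E(g,g)$. Thus
$$|v(g)|=|\langle f,Lg\rangle_\pi|\le2\,\mathcal E(g,g)\,\|f\|_\pi\max_{Y\cup Y'}\pi^{-1/2}.$$
The set $Y\cup\{y:W(Y,y)<W(Y,Y')\}$ does not meet $Y'$, and each edge leaving it has an endpoint of energy at least $W(Y,Y')$. Using its indicator as a test function gives $\mathcal E(g,g)\le Ce^{-\beta W(Y,Y')}$, and (3.5) follows. □

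For a function $\phi$, write $[\phi]=(\phi-\pi(\phi))\pi\in\mathcal M_0$, so that $[\phi]P=[P\phi]$. By (3.4),
$$\|[\phi]L^{-1}\|_{1/\pi}\le C\,\mathcal N(\phi),\qquad\mathcal N(\phi):=\max_{1\le i\le j\le d}\frac{m_i^{1/2}m_j}{\omega_i}\big(|\phi(x_j)|+\pi(|\phi|)\big).\tag{3.6}$$
The seminorm $\mathcal N$ is monotone in $|\phi|$. For a lower bound, apply (3.5) with $Y=\{x_i\}$ and $Y'=\{x_0,\dots,x_{i-1}\}$. Since $\pi(g_{Y,Y'})\le Cm_i$, we obtain for $\phi\ge0$
$$\|[\phi]PL^{-1}\|_{1/\pi}\ge c\,\frac{m_i^{3/2}}{\omega_i}\big(P\phi(x_i)-C\pi(\phi)\big).\tag{3.7}$$

## 4 Convergence to equilibrium and to the constrained minima

We return to the chain $(X_n)$. An index $n$ means evaluation at $(\beta_n,\theta_n)$, which lies in $\mathcal R$ for large $n$. Put
$$\gamma_n:=e^{-h_Vs_n-\kappa\beta_n},\qquad\gamma_n':=\exp\Big(-\beta_n\max_{x\notin G}\{W_{\theta_n}(x,G)-W_{\theta_n}(x)\}\Big).$$
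By Lemma 3.1 and (3.2), for large $n$ these are the minima of $\omega_{n,i}/m_{n,i}$ over all $i$ and over $x_i\notin G$, respectively. The sequence $(\gamma_n)$ eventually decreases to zero, and $\lambda_{n,1}\asymp\gamma_n$.

### 4.1 Variation of the kernels along the schedule

Let $D_n=\Delta\beta_nU+\Delta s_nV$ be the increment of $\beta_nW_{\theta_n}$. For large $n$,
$$0\le\Delta\beta_n\le\Delta s_n/\theta_n,\qquad0\le D_n\le C\Delta s_n .$$
Hence $P_{n-1}$ and $P_n$ are $C\Delta s_n$-close. The measures $u_n:=\nu_n-\pi_n$ satisfy
$$u_n=(u_{n-1}+v_n)P_n,\qquad v_n:=\pi_{n-1}-\pi_n=[D_n']_n,\qquad D_n':=\frac{e^{D_n}-1}{\pi_n(e^{D_n})}.\tag{4.1}$$
If $\Delta s_n\to0$, then $D_n'=(1+o(1))D_n$ at every state.

A *monomial* is a function $\exp(-\beta(u+\theta v))$ with $u,v\in\mathbb R$. An *exponential sum* is a finite linear combination of monomials. On $\mathcal R$, the entries of $P_{\beta,\theta}$ are exponential sums.

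**Lemma 4.1** (i) *Let $S,S'$ be exponential sums such that, on $\mathcal R$, $|S'|$ is comparable to a monomial and $S/S'$ is bounded. Then the sequence $(S_n/S_n')$ has bounded variation for large $n$.*

(ii) *For relaxation and for annealing, an exponential sum $S$ either vanishes along the schedule or is asymptotically equivalent to a nonzero multiple of a monomial. In the second case, $S_{n-1}/S_n=1+O(1/n)$ whenever $\Delta s_n=O(1/n)$.*

**Proof.** (i) After division by the monomial, we may assume that $S$ is bounded and $|S'|\asymp1$. Along $\beta=\theta\to\infty$, an exponential sum is dominated by its term with lexicographically least $(v,u)$. So all terms of $S$ and $S'$ have $(v,u)\ge(0,0)$ in this order. Such monomials are eventually nonincreasing along the schedule, and the claim follows.

(ii) For relaxation, first merge the terms with equal $v$. In both cases, one of the remaining terms dominates all the others. If $\Delta s_n=O(1/n)$, each term changes by a factor $1+O(1/n)$ in one step. □

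Let $A_n$ be the action of $P_n$ on $\mathcal M_0$, and let $A_n'$ be the submatrix of $P_n$ on $\Omega\setminus G$. Both are contractions for the $\ell^1$ norm, and
$$\|A_{k,n}\|=\max_{x,y}\|P_{k,n}(x,\cdot)-P_{k,n}(y,\cdot)\|_{\rm Var},\qquad\|A'_{k,n}\|=\max_{x\notin G}\mathrm P(X_k,\dots,X_n\notin G\mid X_k=x).$$

**Proposition 4.1** *There are $c,C>0$ and $k_0$, with $c$ depending only on $q,U,V,\beta_1$, such that*
$$C^{-1}e^{-C\Gamma_{k,n}}\le\|A_{k,n}\|\le Ce^{-c\Gamma_{k,n}},\qquad n\ge k\ge k_0.\tag{4.2}$$
*The upper bound also holds for $A'_{k,n}$ with $\gamma'$ in place of $\gamma$. So does the lower bound if $\gamma'_n\to0$.*

**Proof.** We check the hypotheses of Theorem 2.2, regarding $A$, $T$, $R$ and $\gamma$ as functions on $\mathcal R$. Theorem 3.1 and (2.1) give $1-\rho\asymp\gamma$, so $R$ is bounded by Lemma 2.2. By Cramer's rule, its entries in a fixed basis are exponential sums divided by
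$$\det(I-T)=\prod_{i\le j}(1-r_ir_j).$$
By (2.1), $1-r_ir_j\asymp\lambda_i\vee\lambda_j$. The order of the numbers $\omega_i/m_i$ is constant on $\mathcal R$, so Theorem 3.1 shows that the determinant is comparable to a monomial. Lemma 4.1(i) now shows that $(R_n)$ has bounded variation. The argument for $A'$ is the same. □

### 4.2 Main results

Our upper bounds require one more assumption, in which $C_0$ is a sufficiently large constant depending only on $q,U,V,\beta_1$:

**(A.3)** $\zeta:=\limsup_nn\Delta s_n<\infty$ and $\liminf_nn\gamma_n>C_0(1+\zeta)$.

Since $\gamma_n\ge n^{-\zeta h_V-o(1)}$, this holds whenever $\zeta<1/h_V$. It also holds for some schedules with $\zeta=1/h_V$, such as the one in Corollary 4.1(ii) with $M$ large.

**Theorem 4.1** *Under* (A.1)–(A.3)*, for every initial law,*
$$\xi_n=O\big(n^{-1}e^{\chi_{\rm a}s_n+\kappa_{\rm a}\beta_n}\big)\qquad\text{and}\qquad\xi_n=o\big((n\gamma_n)^{-1}\big).\tag{4.3}$$
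*In particular, $\xi_n\to0$. For relaxation,*
$$\xi_n=O\big(n^{-1}e^{\chi_{\rm r}s_n}\big).\tag{4.4}$$

**Proof.** We apply Theorem 2.1 to (4.1), with $\varepsilon_n=c\gamma_n$, $\sigma_n=C\Delta s_n$, and $B_n$ equal to one of the three stated rates. Each rate is $n^{-1}$ times a monomial, so
$$\sigma_n+|\ln(B_n/B_{n-1})|\le C(n^{-1}+\Delta s_n).$$
The hypotheses thus follow from Theorem 3.1 and (A.3). It remains to estimate $\|v_nL_n^{-1}\|_n$.

First, $|D_n'|=O(1/n)$. By (3.2), $\mathcal N_n(1)=2\max_im_{n,i}^{3/2}/\omega_{n,i}=2e^{\chi_{\rm a}s_n+\kappa_{\rm a}\beta_n}$ for large $n$. So (3.6) gives the first bound.

Second, $\|v_nL_n^{-1}\|_n\le C\gamma_n^{-1}\|D_n'\|_{\pi_n}$. Since $\Delta\beta_n=o(1/n)$ and $\|V\|_{\pi_n}\to0$, we have $\|D_n'\|_{\pi_n}=o(1/n)$. This gives the second bound.

For relaxation, $|D_n'|\le CV/n$ and $\pi_n(V)\le Ce^{-\delta s_n}$. Also, $m_{n,i}\asymp e^{-s_nV(x_i)}$ and $\omega_{n,i}\asymp e^{-s_nV(z_i)}$. By (3.1), the terms of $\mathcal N_n(V)$ with $x_i\in\widetilde\Omega$ are $O(e^{(h_0-\delta)s_n})$, and the others are $O(e^{h_1s_n})$. Hence
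$$\mathcal N_n(V)=O(e^{\chi_{\rm r}s_n}),\tag{4.5}$$
which gives (4.4). □

**Note 4.1** Under the hypotheses of (1.1), $s_n\le\zeta\ln(n+c_1)+O(1)$. As $\kappa\le\mathrm{osc}(U)$, the second bound in (4.3) shows that (1.1) holds eventually for every $C>0$.

To show that the exponents cannot be improved, we use two further assumptions.

**(A.4)** We have $n\Delta s_n\to\zeta>0$ and $n\gamma_n\to\infty$. Either $\beta_n\equiv\beta_0$, in which case we put $\alpha_n=0$, or $\beta_n\to\infty$ and $\Delta\beta_n\sim\alpha_n$ for a positive sequence with $n(\alpha_{n-1}/\alpha_n-1)\to1$.

**(A.5)** Either $h_0>0$, that is, $\widetilde\Omega$ is not connected for $q$, or $q(x,x)>0$ for all $x$.

For example, (A.4) holds if $s_n=\zeta\ln(n+1)$ with $0<\zeta<1/h_V$, and $\beta_n$ is constant or equals $(\ln(n+1))^a$ with $0<a<1$. Define
$$\bar D_n=\alpha_nU+\frac\zeta nV,\qquad w_n=[\bar D_n]_nP_nL_n^{-1}.$$

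**Theorem 4.2** *Assume* (A.1), (A.2), (A.4) *and* (A.5)*, and let the initial law be arbitrary.*

(i) *For relaxation,*
$$\lim_{n\to\infty}n\,e^{-\chi_{\rm r}s_n}\,\xi_n=\zeta K,\qquad K:=\lim_{n\to\infty}e^{-\chi_{\rm r}s_n}\big\|[V]_nP_nL_n^{-1}\big\|_n<\infty .$$
*If $\chi_{\rm r}=h_1$, then $K>0$ for every $U$. Otherwise $K>0$ for Lebesgue-almost every $U\in\mathbb R^\Omega$.*

(ii) *For annealing, if $U$ has a unique minimizer on $\widetilde\Omega$, then*
$$\xi_n\sim\|w_n\|_n\asymp\max_i\frac{\bar D_n(x_i)\,m_{n,i}^{3/2}}{\omega_{n,i}}=n^{\zeta\chi_{\rm a}-1+o(1)}.$$

**Proof.** Let $B_n=n^{-1}e^{\chi_{\rm r}s_n}$ in case (i), and let $B_n$ be the displayed maximum in case (ii). Constants may now depend on the schedule.

*Step 1: the size of $\bar D_n$.* We claim that
$$\alpha_n|U|+V/n\le C\bar D_n,\qquad|D_n'-\bar D_n|\le o(1)\,\bar D_n,\qquad\mathcal N_n(\bar D_n)=O(B_n).\tag{4.6}$$
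For relaxation, this follows from (4.1) and (4.5).

For annealing, $s_n\sim\zeta\ln n$ and $\beta_n=o(\ln n)$. Moreover $\alpha_n=o(1/n)$ and $\alpha_n=n^{-1+o(1)}$. Hence $\bar D_n(x_0)=0$, $\bar D_n\asymp\alpha_n$ on $\widetilde\Omega\setminus\{x_0\}$, and $\bar D_n\asymp1/n$ off $\widetilde\Omega$. At each state other than $x_0$ we have $D_n\sim\bar D_n$, so the first two claims hold. Since $m_{n,i}=n^{-\zeta V(x_i)+o(1)}$ and $m_{n,i}\to0$ for $i\ge1$,
$$\pi_n(\bar D_n)=o(\alpha_n),\qquad m_{n,j}\bar D_n(x_j)\le Cm_{n,i}\bar D_n(x_i)\quad(1\le i\le j).\tag{4.7}$$
This proves the third claim. The $i$th term of $B_n$ is $n^{\zeta(V(z_i)-3V(x_i)/2)-1+o(1)}$, so $B_n=n^{\zeta\chi_{\rm a}-1+o(1)}$ by (3.1).

*Step 2: $\|u_n-w_n\|_n=o(B_n)$.* Since $w_n=(w_n+[\bar D_n]_n)P_n$, (4.1) gives
$$u_n-w_n=\big(u_{n-1}-w_{n-1}+\hat v_n\big)P_n,\qquad\hat v_n=[D_n'-\bar D_n]_n+w_{n-1}-w_n .$$
By (3.6) and (4.6), $\|[D_n'-\bar D_n]_nL_n^{-1}\|_n=o(B_n)$.

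Write $w_n=\alpha_nw_n^U+(\zeta/n)w_n^V$, where $w^\phi=[\phi]PL^{-1}$. By Cramer's rule, the coordinates of $w^U$ and $w^V$ are ratios of exponential sums. Lemma 4.1(ii) and (A.4) therefore give, coordinatewise,
$$|w_{n-1}-w_n|\le\frac Cn\Big(\alpha_n|w_n^U|+\frac1n|w_n^V|\Big).$$
By (3.6) and (4.6) again, $\|w_{n-1}-w_n\|_n=O(B_n/n)$. Hence
$$\|(w_{n-1}-w_n)L_n^{-1}\|_n=O\big(B_n/(n\gamma_n)\big)=o(B_n).$$
As $|\ln(B_n/B_{n-1})|=O(1/n)=o(\gamma_n)$, Theorem 2.1 applies and proves the claim.

*Step 3: proof of* (ii). It suffices to show that $\|w_n\|_n\ge cB_n$. Let $i$ attain the maximum in $B_n$. By (3.7) and (4.7), we need only check that $P_n\bar D_n(x_i)\ge c\bar D_n(x_i)$.

This is clear if $q(x_i,x_i)>0$. If $h_0>0$, then $\chi_{\rm a}>0$, so $V(z_i)>V(x_i)$ for large $n$. In that case $x_i$ has no neighbor of smaller index, and
$$P_n\bar D_n(x_i)\ge\min_{j\ge i}\bar D_n(x_j)\ge c\bar D_n(x_i).$$

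*Step 4: proof of* (i). The square of $e^{-\chi_{\rm r}s_n}\|w_n^V\|_n$ is a ratio of exponential sums, and it is bounded by (3.6) and (4.5). It converges by Lemma 4.1(ii), to a limit independent of the penalty sequence. Step 2 then gives the limit of $ne^{-\chi_{\rm r}s_n}\xi_n$.

Suppose that $\chi_{\rm r}=h_1$, and let $x_i\notin\widetilde\Omega$ attain $h_1$ in (3.1). If $h_0>0$, then $h_0\ge\delta$, so $h_1\ge0$ and $V(z_i)>V(x_i)$. As in Step 3, either alternative in (A.5) gives $P_nV(x_i)\ge c$. Since $\pi_n(V)\to0$, (3.7) yields $K>0$.

Suppose now that $\chi_{\rm r}=h_0-\delta>h_1$. As $h_1\ge-\delta/2$, we have $h_0>0$, and hence $\chi_{\rm r}\ge0$. Choose $y,y'\in\widetilde\Omega$ with $V(y,y')=h_0$. Let $Y,Y'$ be their connected components in $\widetilde\Omega$, so that $V(Y,Y')=h_0$. By Cramer's rule and Lemma 4.1(ii), the functions $g_n=g_{Y,Y'}$ converge to a limit $g_\infty$. We have
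$$e^{\delta s_n}[V]_n(g_n)=e^{\delta s_n}\sum_x\pi_n(x)V(x)\big(g_n(x)-\pi_n(g_n)\big)\longrightarrow\delta K'\big(\bar g-\Pi(g_\infty)\big).$$
Here $\bar g$ is the mean of $g_\infty$ on $\{V=\delta\}$ with weights $\mu e^{-\beta_0U}$, and
$$K':=\sum_{V(x)=\delta}\mu(x)e^{-\beta_0U(x)}\Big/\sum_{x\in\widetilde\Omega}\mu(x)e^{-\beta_0U(x)}.\tag{4.8}$$
Now $w_n^V=[V]_nL_n^{-1}-[V]_n$ and $\|[V]_n\|_n\to0$. So (3.5) shows that $K>0$ unless $\Pi(g_\infty)=\bar g$.

Vary $U(y)$ while keeping the other values of $U$ fixed; the additive normalization of $U$ plays no role here. Every neighbor of $y$ outside $Y$ is infeasible, so a move from it to $y$ is always accepted for large $\theta$. The equations defining $g_n$ are then independent of $U(y)$, and so are $g_\infty$ and $\bar g$. On the other hand, $\Pi(g_\infty)$ is strictly decreasing in $U(y)$, because $g_\infty\le1$, $g_\infty(y)=1$ and $g_\infty(y')=0$. Thus at most one value of $U(y)$ is exceptional, and Fubini's theorem completes the proof. □

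**Note 4.2** Let $\Omega=\{y,z,y'\}$ with $V(y)=V(y')=0$ and $V(z)=1$. Let $q$ be the simple random walk on the path $y,z,y'$, with holding probability $1/2$ at both ends. Then $h_V=h_0=\delta=1$ and $\chi_{\rm r}=0$. The solution of $Lf=V-\pi(V)$ satisfies $f(z)-f(y)=2\pi(y)$ and $f(z)-f(y')=2\pi(y')$. Therefore, for relaxation with $s_n=\zeta\ln(n+1)$ and any $0<\zeta<1$,
$$n\xi_n\to2\zeta\,|\Pi(y)-\Pi(y')|\sqrt{\Pi(y)\Pi(y')},$$
whereas (1.1) gives only $\xi_n=O(n^{\zeta-1})$. The case $U(y)=U(y')$ shows that the exceptional set in Theorem 4.2(i) can be nonempty.

We now drop all conditions on the increments.

**Theorem 4.3** *Assume* (A.1) *and* (A.2).

(i) *We have $e_{k,n}\to0$ as $n\to\infty$ for every $k$ if and only if $\sum_n\gamma_n=\infty$.*

(ii) *We have $P_{k,n}(x,G)\to1$ for every $k$ and $x$ if and only if $\sum_n\gamma'_n=\infty$.*

**Proof.** The weights $Z_n\pi_n(x)$ are eventually nonincreasing, and $\mu(x_0)\le Z_n\le1$ for large $n$. Hence $\sum_n\|v_n\|_{\rm Var}<\infty$. Since $\pi_kP_{k,n}-\pi_n=\sum_{j=k+1}^nv_jP_{j-1,n}$, it follows that
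$$\tau_k:=\sup_{n\ge k}\|\Pi P_{k,n}-\Pi\|_{\rm Var}\longrightarrow0 .$$

(i) For $k\le l\le n$,
$$\tfrac12\|A_{k,n}\|\le e_{k,n}\le\|A_{l,n}\|+\tau_l .\tag{4.9}$$
Both implications follow from (4.2).

(ii) If the series diverges, Proposition 4.1 shows that the chain almost surely visits $G$ after any given time $l$. For $x\in G$, we have $P_{j,n}(x,\Omega\setminus G)\le\tau_j/\Pi(x)$. By the strong Markov property,
$$\limsup_n\mathrm P(X_n\notin G\mid X_k=x)\le\sup_{j\ge l}\tau_j\big/\min_G\Pi$$
for all $x\in\Omega$ and $l\ge k$. Now let $l\to\infty$. If the series converges, Proposition 4.1 gives $\inf_n\|A'_{k,n}\|>0$ for large $k$, so the convergence fails. □

Two corollaries describe the consequences for the two algorithms.

**Corollary 4.1 (Relaxation)** *Assume* (A.1), (A.2) *and $\beta_n\equiv\beta_0$.*

(i) *If $\limsup_nn\Delta s_n<1/h_V$, then $\|\nu_n-\Pi\|_{\rm Var}\sim K'e^{-\delta s_n}$ for every initial law, with $K'$ given by* (4.8).

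(ii) *If $s_n=h_V^{-1}\ln(1+n/M)$ with $M$ large enough, then $e_{k,n}=O(n^{-\delta/h_V})$ for every $k$.*

(iii) *For every penalty sequence and every sufficiently large $k$, $\limsup_nn^{\delta/h_V}e_{k,n}>0$.*

**Proof.** As $\Pi$ is $\pi_n$ conditioned on $\widetilde\Omega$,
$$\|\pi_n-\Pi\|_{\rm Var}=\pi_n(\Omega\setminus\widetilde\Omega)\sim K'e^{-\delta s_n}.$$
In cases (i) and (ii), $\sum_n\gamma_n=\infty$, and (4.1) gives $\|v_j\|_{\rm Var}\le C\Delta s_je^{-\delta s_j}$. Put $\epsilon_N=\sup_{j>N}\Delta s_j/\gamma_j$. Suppose that $N$ is large and $\delta\epsilon_N\le c/2$, with $c$ as in (4.2). Then $e^{\delta(s_n-s_j)}\le e^{c\Gamma_{j,n}/2}$ for $n\ge j\ge N$. Iterating (4.1) and using (4.2), we get
$$e^{\delta s_n}\|u_n\|_{\rm Var}\le Ce^{\delta s_N-c\Gamma_{N,n}/2}+C\epsilon_N\sum_{j=N+1}^n\gamma_je^{-c\Gamma_{j-1,n}/2}.$$
The last sum is at most $2/c$, so $\limsup_ne^{\delta s_n}\|u_n\|_{\rm Var}\le C\epsilon_N$, whatever the law of $X_N$. In case (i), $\epsilon_N\to0$. In case (ii), $\epsilon_N\to e^{\kappa\beta_0}/(h_VM)$, which is small enough when $M$ is large. This proves both assertions.

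For (iii), take $k$ large. For $j>k$ we have $Z_{j-1}\pi_{j-1}\ge Z_j\pi_j$, so by induction $\pi_kP_{k,n}\ge(Z_n/Z_k)\pi_n\ge\mu(x_0)\pi_n$. Hence
$$e_{k,n}\ge\mu(x_0)\,\pi_n(\Omega\setminus\widetilde\Omega)\ge c\,\gamma_n^{\delta/h_V}.$$
If $e_{k,n}=o(n^{-\delta/h_V})$, then $\gamma_n=o(1/n)$ and $\Gamma_{k,n}=o(\ln n)$. But then (4.2) and (4.9) give $e_{k,n}\ge n^{-o(1)}$, a contradiction. □

**Note 4.3** For $s_n=\zeta\ln(n+c_1)+c_2$ with $\zeta<1/h_V$, the error in variation has exact order $n^{-\zeta\delta}$. The bound of Robini, Bresler and Magnin (2002, Corollary 4.1 and Note 4.2) suggests that performance deteriorates once $\zeta$ exceeds $(h_V+\delta)^{-1}$. In fact it keeps improving up to $\zeta=1/h_V$.

**Corollary 4.2 (Annealing)** *Assume* (A.1), (A.2), *$\beta_n\to\infty$ and $s_n=\zeta\ln(n+c_1)+c_2$. Then $e_{k,n}\to0$ for every $k$ if and only if*
$$\zeta<1/h_V,\qquad\text{or}\qquad\zeta=1/h_V\ \text{ and }\ \sum_nn^{-1}e^{-\kappa\beta_n}=\infty .$$
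*In the first case, $\xi_n\le n^{\zeta\chi_{\rm a}-1+o(1)}$.*

**Proof.** We have $\gamma_n\asymp n^{-\zeta h_V}e^{-\kappa\beta_n}$ and $\beta_n=o(\ln n)$. Apply Theorems 4.3 and 4.1. □

**Note 4.4** At $\zeta=1/h_V$, the objective function decides the outcome through $\kappa$. For instance, if $\beta_n=a\ln\ln n$ for large $n$, convergence from every starting time holds exactly when $a\kappa\le1$.

**Note 4.5** The negative statements above allow a late start, because a singular early kernel may erase information about the initial state. If all the $P_n$ are invertible, as when $q(x,x)>1/2$ for all $x$, then each point mass is an affine combination of the rows of $P_{0,k}$. Hence $e_{k,n}\le C_ke_{0,n}$, and Theorem 4.3(i) and Corollaries 4.1(iii) and 4.2 also hold with the starting time fixed at $k=0$.
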